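# Minimum Cost Hyperassignments Are NP-Hard for Timetables with Six Stations and One Non-Daily Train

Claude

*Autonomous unpublished manuscript*

**Abstract**

Railway operators want their vehicles to make the same connections every day. Borndörfer and Heismann expressed this goal as a minimum cost hyperassignment problem (HAP). They proved that HAP is $\mathcal{NP}$-hard for general directed hypergraphs with heads and tails of size at most two. We prove hardness for the hypergraphs of the railway model itself, with linear costs, a uniform regularity bonus, six stations, and just one train that does not run daily. Distances and deadhead durations are part of the input. A period of two days suffices, so heads and tails still have size at most two. For $n$ trips, it is even $\mathcal{NP}$-hard to tell whether minimum operating cost can be attained with $n^{\varepsilon}$ irregularities or requires $n^{1-\varepsilon}$. The same holds on a single line with arbitrarily many stations. Without the non-daily train, the problem is polynomial.

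## 1 Introduction

A vehicle rotation plan tells each vehicle which trip to serve next. It is regular if these connections repeat from day to day. Borndörfer and Heismann [2] reward regularity by joining equal connections of different days into a hyperarc that costs less than its arcs. An optimal plan is then a minimum cost hyperassignment.

Their main theorem states that this problem is $\mathcal{NP}$-hard for heads and tails of size at most two. They later proved $\mathcal{NP}$-hardness and APX-hardness for partitioned hypergraphs, see [3]. These results allow the reduction to choose the hyperarcs and their costs. In the application, both are dictated by a timetable. Every trip can follow every other trip, costs come from times and distances, and most trains run daily. One might hope that such instances are easier.

We show that they are not. Adding a single trip to a daily timetable, or cancelling one, turns a polynomial problem into an $\mathcal{NP}$-hard one, even with six stations. The number of irregularities in a cheapest plan then admits essentially no nontrivial approximation.

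The closest other results concern sequences of similar perfect matchings. Gupta, Talwar, and Wieder [8] proved inapproximability within $n^{1-\varepsilon}$ for a constant number of stages, and Bampis et al. [1] did so for two stages, see also [4, 6]. There, the graph or the costs may change arbitrarily between stages. In our instances, all days have the same costs and differ by at most one trip.

Our reduction uses three known ideas. A path that chooses between parallel branches while competing with a second flow comes from Even, Itai, and Shamir [5]. The link between orientations with prescribed degrees and bipartite matchings is classical, see [9]. Lengthening unwanted routes is a standard way to create a gap. The new part is a graph that carries this hardness and can be encoded in the optimal connections of a timetable on six stations or on a line.

## 2 Notions on Hyperassignments and Timetables

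We first fix the terminology, following [2].

**Definition 2.1** (Directed Hypergraph, Hyperassignment)**.** A *directed hypergraph* $D=(V,A)$ has vertices $V$ and hyperarcs $A$. Each hyperarc $a$ has a nonempty *tail* $T_a\subseteq V$ and a nonempty *head* $H_a\subseteq V$. A set $H\subseteq A$ is a *hyperassignment* if its tails partition $V$ and its heads partition $V$.

**Problem 2.2** (Hyperassignment Problem (HAP))**.**

*Input:* A directed hypergraph $D=(V,A)$ and costs $c:A\to\mathbb Q$.

*Output:* A hyperassignment $H$ minimizing $c(H)=\sum_{a\in H}c(a)$, if one exists.

The next definitions give the railway model of [2, Section 4] with linear costs and a uniform bonus. Fix rational numbers $\alpha,\beta,\gamma>0$.

**Definition 2.3** (Timetable)**.** A *timetable* repeats after $d$ days of length $\Theta$. It has a set $\Sigma$ of *stations*, deadhead distances and durations $\operatorname{dist},\operatorname{dur}:\Sigma^2\to\mathbb Z_{\ge0}$, and $m$ *trains*. A train has a departure station, an arrival station, a departure time in $[0,\Theta)$, a positive travel time, and a nonempty set of departure days in $\mathbb Z_d$. It is *daily* if this set is $\mathbb Z_d$. A *trip* is a train on one of its days. We write $n$ for the number of trips.

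**Definition 2.4** (Connection)**.** A *connection* is an ordered pair $(x,y)$ of trips. Let $x$ arrive at station $X$ and let $y$ depart from $Y$. The *length* $\ell$ of the connection is the least number $\ell\ge\operatorname{dur}(X,Y)$ that is congruent modulo $d\Theta$ to the time from the arrival of $x$ to the departure of $y$. Its *cost* is $\alpha\ell+\gamma\operatorname{dist}(X,Y)$.

**Definition 2.5** (Timetable Hypergraph)**.** The vertices of the *timetable hypergraph* are the trips. Any $q\ge1$ connections of equal length from a train $P$ to a train $Q$ form a hyperarc. Its tail consists of their first trips and its head of their second trips. Its cost is the sum of their costs minus the bonus $\beta(q-1)$.

Thus $|T_a|=|H_a|\le d$. We keep parallel hyperarcs for convenience. Retaining only a cheapest one does not change the optimum.

**Definition 2.6** (Irregularity, Excess)**.** The *operating cost* $\operatorname{op}(H)$ of a hyperassignment $H$ is the total cost of its connections. Let $\operatorname{op}^*$ be the minimum operating cost. The *irregularity* and the *excess* of $H$ are

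$$\operatorname{irr}(H)=|H|-m,\qquad \operatorname{ex}(H)=\operatorname{op}(H)-\operatorname{op}^*+\beta\operatorname{irr}(H).$$

Each train is entered by at least one hyperarc of $H$, and $\operatorname{irr}(H)$ counts the additional ones. The value $\operatorname{op}^*$ is the optimum of an ordinary assignment problem. Since

$$c(H)=\operatorname{op}^*-\beta(n-m)+\operatorname{ex}(H),$$

solving HAP means minimizing the excess.

We also use the Exponential Time Hypothesis (ETH). It states that, for some $\eta>0$, 3-SAT with $p$ variables cannot be solved in time $O(2^{\eta p})$. By [10], it implies the same statement with the number of clauses in place of $p$.

## 3 Complexity of the HAP for Timetables

Our main result is the following.

**Theorem 3.1.** *Fix $d\ge2$, a set $\emptyset\ne I\subsetneq\mathbb Z_d$, and $0<\varepsilon<1/2$. Consider timetables in which one train runs on the days in $I$ and all others are daily. Impose either one of the following restrictions:*

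*(a) There are six stations, and $\operatorname{dist}$ and $\operatorname{dur}$ are metrics.*

*(b) The stations are points on a line, and $\operatorname{dist}(X,Y)=\operatorname{dur}(X,Y)=|X-Y|$.*

*Then it is strongly $\mathcal{NP}$-hard to distinguish a minimum excess of at most $\beta n^\varepsilon$ from one of at least $\beta n^{1-\varepsilon}$. In particular, HAP is strongly $\mathcal{NP}$-hard for these timetable hypergraphs, which satisfy $|T_a|=|H_a|\le2$ when $d=2$.*

*Under ETH, there is a constant $\kappa$ such that no polynomial algorithm distinguishes, for all large $n$, a minimum excess of at most $\beta\log^\kappa n$ from one of at least $\beta n/\log^\kappa n$.*

The case $|I|=1$ is one extra trip, and $|I|=d-1$ is one cancellation. The gap is nearly the largest possible, because a cheapest assignment that ignores regularity has excess less than $\beta n$.

In this section we reduce 3-SAT to a path problem in oriented graphs. Section 4 turns these graphs into timetables and completes the proof.

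**Problem 3.2** (Selection)**.**

*Input:* Nonnegative integer weights $w_j(i,z)$ and bounds $b_j$, written in unary, for $1\le j\le k$, $0\le i<p$, and $z\in\{0,1\}$.

*Output:* Whether there are $z_0,\dots,z_{p-1}\in\{0,1\}$ with $\sum_i w_j(i,z_i)\le b_j$ for all $j$.

This contains the $\mathcal{NP}$-complete problem 3-SAT (see [7]). Let $w_j(i,z)$ count the literals of clause $j$ that become false when variable $i$ gets the value $z$, and put $b_j=2$.

We normalize an instance as follows. Add a first and a last constraint with weights and bound zero. Then add $1$ to every weight and $p$ to every bound. Now all weights are positive and $w_1\equiv w_k\equiv1$. Let $U$ be the sum of all weights and bounds, so that $k,p\le U$.

**The grid graph $F$.** Put $R=5Up+U$. We define a subgraph $F$ of the grid with columns $0,\dots,k$ and rows $0,\dots,R$, containing all grid vertices. *Gap $j$* lies between columns $j-1$ and $j$.

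A *sweep* for $(i,z)$ is a path from column $0$ to column $k$. For $j=1,\dots,k$ in turn, it repeats the steps right, up, left, up exactly $w_j(i,z)-1$ times and then steps right. It crosses gap $j$ to the right $w_j(i,z)$ times and rises by fewer than $2U$ rows. Only its ends lie in columns $0$ and $k$.

Let $r_i=5Ui$. For each $0\le i<p$, the graph $F$ contains:

- the sweep for $(i,0)$ starting in row $r_i$, and the sweep for $(i,1)$ starting in row $r_i+2U$;
- the segment of column $0$ between these two starting points;
- the segment of column $k$ from the end of the lower sweep to row $r_i+4U$;
- all horizontal edges of row $r_i+4U$, and the segment of column $0$ from this row to row $r_{i+1}$.

It also contains all horizontal edges of the top $U$ rows, which we call *spare rows*.

The component of $(0,0)$ is a chain of $p$ cycles joined by paths. A path from $(0,0)$ to $(0,r_p)$ traverses exactly one sweep $(i,z_i)$ for each $i$, from left to right, and makes no other steps to the right. Every choice of the $z_i$ occurs. Hence:

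$(*)$ The selection instance is solvable if and only if $F$ has a path from $(0,0)$ to $(0,r_p)$ that crosses each gap $j$ to the right at most $b_j$ times.

**The multigraph $G$.** Let $L\ge2$ be an integer, and put $K=2R+3$ and $\Delta=2L(R+1)$. A vertex of $G$ is a pair $(j,h)$ with *column* $j$ and *height* $0\le h<\Delta$.

- Each grid vertex $(j,r)$ gives two *main vertices* $(j,2Lr)$ and $(j,2Lr+1)$.
- Each vertical grid edge $(j,r)(j,r+1)$ that is **not** in $F$ gives the *filler vertices* $(j,h)$ with $2Lr+1<h<2L(r+1)$.
- Consecutive vertices of a column are joined by a *bundle* of $2K$ parallel edges.
- Each horizontal edge $(j-1,r)(j,r)$ of $F$ gives a single edge, called a *rung*, between $(j-1,2Lr+1)$ and $(j,2Lr)$.

Let $E$ be the edge set, $s=(0,0)$, and $t=(0,2Lr_p)$. Deleting the filler vertices and contracting each pair of main vertices recovers $F$, up to parallel edges.

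Fix an orientation $O_0$ in which half of each bundle points up and exactly $b_j$ rungs of gap $j$ point right. The spare rows ensure that there are enough rungs. Let $g(v)$ be the out-degree of $v$ in $O_0$. Call an orientation *admissible* if its out-degrees are given by $g$.

Let $\lambda$ be the minimum number of edges of a directed $s$–$t$ path, taken over all admissible orientations. It is finite, since $O_0$ has such a path in column $0$.

**Lemma 3.3.** *If the selection instance is solvable, then $\lambda\le2(k+1)(R+1)$. Otherwise $\lambda\ge L$.*

*Proof.* Suppose that the instance is solvable. The path from $(*)$ lifts to an $s$–$t$ path $P$ in $G$ that uses only main vertices. There are $2(k+1)(R+1)$ main vertices.

Orient the rungs of $P$ along $P$. In each gap $j$, orient enough rungs of the spare rows to the right to reach a total of $b_j$. Orient all remaining rungs to the left.

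Let $\delta(v)$ be the number of rungs leaving $v$ in $O_0$ minus the number leaving it now. Only main vertices meet rungs, and each meets at most one. So $\sum|\delta(v)|\le2R+2<K$ over each column. Moreover, $\sum\delta(v)=0$ over each column, since every gap has as many rungs in each direction as in $O_0$.

In the bundle directly above $v$, orient

$$K+\sum_{u\le v}\delta(u)$$

edges upwards and the others downwards. Here $u$ runs over $v$ and the vertices below it in its column. Compared with $O_0$, the number of bundle edges leaving any vertex $v$ changes by $\delta(v)$. The orientation is therefore admissible. Every bundle has edges in both directions, so the vertices of $P$ form a directed path.

For the converse, take any admissible orientation. The number of rungs pointing right in gap $j$ is the sum of $g$ over columns $0,\dots,j-1$ minus the number of edges with both ends in these columns. It is independent of the orientation and thus equals $b_j$.

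Consider a directed $s$–$t$ path with fewer than $L$ edges. A filler vertex has only two neighbors, so a path through it crosses a whole stretch of $2L-1$ bundles. Our path therefore avoids all filler vertices. It projects to a walk in $F$ that crosses each gap $j$ to the right at most $b_j$ times. Removing closed subwalks gives a path as in $(*)$, so the instance is solvable. □

## 4 Timetable Model for Admissible Orientations

We now let vertices stand for arrivals and edges for departures. An edge will point away from the vertex that supplies its vehicle. Times and distances have to ensure that, in a cheapest plan, this vertex is one of its ends.

Let $E^+=E\cup\{e_0\}$, where $e_0$ is a new element whose only end is $s$. It will be the departure of the non-daily train.

**Definition 4.1** (Placement)**.** Given stations with distances and durations, assign a station $\sigma(\cdot)$ and a nonnegative integer time $\theta(\cdot)$ to each vertex and each element of $E^+$. Assign an integer *potential* $\phi(v)$ to each vertex. We say that $v$ *reaches* $e$ if

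$$\theta(v)+\operatorname{dur}(\sigma(v),\sigma(e))\le\theta(e).$$

The *value* of $v$ for $e$ is $\phi(v)+\operatorname{dist}(\sigma(v),\sigma(e))$. These data form a *placement* if $\theta(e_0)<\theta(t)$ and the following holds for each $e\in E^+$: among the vertices that reach $e$, those of minimum value are exactly the ends of $e$. We denote this minimum by $\psi(e)$.

**Lemma 4.2.** *The multigraph $G$ has a placement satisfying restriction (a). It also has a placement satisfying (b) with at most $6(k+1)$ stations. All numbers are polynomially bounded in $U$ and $L$.*

*Proof.* (a) Number the vertices by $\nu(j,h)=j\Delta+h$, and call a vertex even or odd according to its number. Each edge joins an even vertex $u$ to an odd vertex $v$, and

$$q=\nu(u)-\nu(v)\in\{-1,\ 1,\ 2L-1,\ \Delta-1\}.$$

The first three differences come from bundles and the last from rungs.

Take two stations $X,Z$ and one station $Y_q$ for each of the four differences. Set, symmetrically,

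$$\operatorname{dur}(Z,Y_q)=3\Delta+q,\qquad \operatorname{dist}(Z,Y_q)=3\Delta-q.$$

All other durations and distances between distinct stations are $3\Delta$, and those from a station to itself are zero. Both functions are metrics because their nonzero values lie in $[2\Delta,4\Delta]$.

Place even vertices at $X$ and odd vertices at $Z$, with $\theta=\nu$ and $\phi=-\nu$. Place an edge $e=uv$ of difference $q$ at $Y_q$, with $\theta(e)=\nu(u)+3\Delta$. Then:

- An even vertex $u'$ reaches $e$ exactly if $\nu(u')\le\nu(u)$. Its value is $3\Delta-\nu(u')$.
- An odd vertex $v'$ reaches $e$ exactly if $\nu(v')\le\nu(v)$. Its value is $3\Delta-q-\nu(v')$.

The minimum is $3\Delta-\nu(u)$, and exactly $u$ and $v$ attain it. Finally, place $e_0$ at $X$ at time $0<\theta(t)$. Only $s$ reaches it.

(b) Put $C=2\Delta(2k+1)$. For a vertex $v=(j,h)$, write $h_v=h$ and set

$$\sigma(v)=2\Delta\bigl(2j+(h\bmod2)\bigr),\qquad \theta(v)=2Ch,\qquad \phi(v)=-2h.$$

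The ends of any edge $e$ can be named $u,v$ so that $\sigma(v)=\sigma(u)+2\Delta$. Set

$$\sigma(e)=\sigma(u)+\Delta+h_u-h_v,\qquad \theta(e)=2C\max\{h_u,h_v\}+C.$$

The point $\sigma(e)$ lies between $\sigma(u)$ and $\sigma(v)$, so all stations lie in $[0,C]$. Hence a vertex reaches $e$ exactly if its height is at most $\max\{h_u,h_v\}$.

Both ends have value $\Delta-h_u-h_v$. Each end is the highest vertex at its station that reaches $e$. For a bundle, this holds because the ends are consecutive in their column. For a rung, the heights differ by one, and heights at one station have equal parity. The other vertices at these two stations that reach $e$ therefore have larger value.

Any other vertex is at least $2\Delta$ farther from $\sigma(e)$ than one of the ends. Potentials differ by less than $2\Delta$, so its value is also larger. Place $e_0$ at the point $0$ at time $0$. Again only $s$ reaches it.

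Each column needs two stations for its vertices and at most three for its bundles. Each gap needs one for its rungs. □

**Lemma 4.3.** *From a placement one can construct, in polynomial time, a timetable with $n=d|E|+|I|$ trips and minimum excess exactly $\beta\lambda$. One train runs on the days in $I$, and all others are daily. The stations are those of the placement, with distances and durations scaled by a factor $O(n)$.*

*Proof.* Let $\Theta$ be the least integer that exceeds all times $\theta$ and satisfies

$$\alpha\Theta\ge\gamma\bigl(1+\psi(e)-\phi(v)\bigr)\quad\text{for all vertices }v\text{ and all }e\in E^+.$$

Multiply $\Theta$ and all times, durations, distances, and potentials by $M=\max\{n,\lceil\beta n/\gamma\rceil\}$. Then delay the times $\theta(e)$, $e\in E^+$, by distinct integers from $\{0,\dots,M-1\}$. This makes all departure times different. It does not affect which vertices reach $e$, since vertex times and durations are multiples of $M$. We keep the notation for the modified data. They still form a placement, and all times lie in $[0,\Theta)$.

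For each $e\in E$, create a daily train, also called $e$. It leaves $\sigma(e)$ at time $\theta(e)$. It arrives on the next day at $\sigma(v)$ at time $\theta(v)$, where $v$ is the tail of $e$ in $O_0$. We say that it *arrives at $v$*. Exactly $g(v)$ daily trains arrive at $v$.

Create one more train $e_0$, running on the days in $I$. It leaves $\sigma(e_0)$ at time $\theta(e_0)$ and arrives at $t$ on the same day.

*Costs.* Consider a connection from a trip arriving at $v$ to a trip of train $e$. Its length is $\theta(e)-\theta(v)+\omega\Theta$ for an integer $\omega\ge0$. We have $\omega=0$ exactly if the arrival and the departure fall on the same day and $v$ reaches $e$. The cost of the connection is

$$\bigl[\alpha\theta(e)+\gamma\psi(e)\bigr]-\bigl[\alpha\theta(v)+\gamma\phi(v)\bigr]+\bar c,$$

where

$$\bar c=\alpha\omega\Theta+\gamma\bigl(\phi(v)+\operatorname{dist}(\sigma(v),\sigma(e))-\psi(e)\bigr).$$

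The two bracketed terms contribute the same total to every hyperassignment.

Call the connection *tight* if $\omega=0$ and $v$ is an end of $e$. Tight connections have $\bar c=0$. All others have $\bar c\ge\gamma M\ge\beta n$. For $\omega=0$ this follows from Definition 4.1, because all values are multiples of $M$. For $\omega\ge1$ it follows from the choice of $\Theta$.

*Upper bound.* Take an admissible orientation $O$ with a directed $s$–$t$ path $e_1,\dots,e_\lambda$. Since $O$ has out-degrees $g$, there is a permutation $\pi$ of the daily trains such that $\pi(e)$ arrives at the tail of $e$ in $O$.

On each day outside $I$, connect the arrival of $\pi(e)$ to the departure of $e$, for all $e\in E$. On each day in $I$, do the same with two changes:

- connect $\pi(e_i)$ to $e_{i-1}$ for $i=1,\dots,\lambda$;
- connect the arrival of $e_0$ to $e_\lambda$.

Every arrival and departure is used once, and all connections are tight. So this plan has operating cost $\operatorname{op}^*$. In particular, $\operatorname{op}(H)-\operatorname{op}^*$ equals the sum of $\bar c$ over the connections of $H$, for every hyperassignment $H$.

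Tight connections from one train to another have equal length and can be joined into one hyperarc. The trains $\pi(e_1),\dots,\pi(e_\lambda)$ have two successor trains each, and all other trains have one. We obtain a hyperassignment of excess $\beta\lambda$.

*Lower bound.* A hyperassignment with a non-tight connection has excess at least $\beta n\ge\beta\lambda$. So let $H$ have only tight connections. For each day, orient every $e\in E$ away from the end that supplies its vehicle.

A day outside $I$ yields an admissible orientation $O$. A day in $I$ yields an orientation $O'$ with out-degree $g(s)-1$ at $s$, out-degree $g(t)+1$ at $t$, and out-degree $g(v)$ elsewhere.

Consider the edges on which $O$ and $O'$ differ, directed as in $O$. In this subgraph, out-degree minus in-degree is $1$ at $s$, $-1$ at $t$, and $0$ elsewhere. It therefore contains a directed $s$–$t$ path, which has at least $\lambda$ edges.

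Each of these edges is a train whose vehicles on the two days come from different vertices, and hence from different trains. At least two hyperarcs of $H$ enter it. Thus $\operatorname{irr}(H)\ge\lambda$. □

*Proof of Theorem 3.1.* Start from a 3-SAT formula with $p$ variables and no repeated clauses, and apply the constructions above. The number

$$S=5dK(k+1)(R+1)$$

is polynomial in $p$ and independent of $L$. From $|E|\le2K(k+1)\Delta+k(R+1)$ we get $n\le SL$. Also $n\ge L$, since there are filler vertices between the spare rows.

By Lemmas 3.3, 4.2, and 4.3, the minimum excess is at most $\beta S$ if the formula is satisfiable. Otherwise it is at least $\beta L\ge\beta n/S$.

Choose $L=S^{\lceil1/\varepsilon\rceil}$. Then $S\le n^\varepsilon$. The construction takes polynomial time, and all numbers are polynomially bounded. This proves the first claim.

For the second claim, choose $L=2^{\lceil\sqrt p\rceil}$. Then $S\le\log^\kappa n$ for a constant $\kappa$, and the instance has size $2^{O(\sqrt p)}$. A polynomial algorithm would solve 3-SAT in time $2^{O(\sqrt p)}$, contrary to ETH. □

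We remark that the gap concerns the excess, not the total cost including $\operatorname{op}^*$. In our instances, the bonus only breaks ties between plans of minimum operating cost. The theorem therefore also applies to the task of finding the most regular plan among the cheapest ones.

## 5 Algorithmic Results

Unless $\mathcal P=\mathcal{NP}$, the six-station result needs both the non-daily train and positive deadhead durations. The first point is an elementary consequence of Kőnig's edge coloring theorem.

**Proposition 5.1.** *If all trains are daily, a hyperassignment of excess zero can be found in polynomial time.*

*Proof.* Give each ordered pair of trains the cost of a cheapest connection between them. Compute a minimum cost assignment of trains to trains, of cost $c^*$. Shifting a chosen connection by whole days gives $d$ connections of equal length and cost, and these form one hyperarc. We obtain a hyperassignment with operating cost $dc^*$ and irregularity zero.

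The connections of any hyperassignment form a $d$-regular bipartite multigraph on two copies of the set of trains. It splits into $d$ perfect matchings, each of cost at least $c^*$. Hence $\operatorname{op}^*=dc^*$. □

For the second point, we aggregate waiting vehicles as is usual in time-space networks, see [11].

**Theorem 5.2.** *Fix $d\ge2$ and suppose that $\operatorname{dur}\equiv0$. Then HAP for timetable hypergraphs can be solved with $n^{O(|\Sigma|)}$ arithmetic operations, for arbitrary operating days.*

*Under ETH, it cannot be solved in time $f(|\Sigma|)\,N^{o(|\Sigma|)}$ for any function $f$, where $N$ is the input size. This holds even for stations on a line and one non-daily train.*

*Proof.* Each train has an arrival event and a departure event, each with a time of day and a set of days. Sort all events by time of day, with arrivals first in case of ties.

Represent a hyperarc by a token that is created at the arrival event and waits at the arrival station. Its label is the set $J\subseteq\mathbb Z_d$ of its arrival days, and $J$ becomes $J+1$ at each midnight. The token is removed at the departure event. Creating it costs $-\beta(|J|-1)$, waiting costs $\alpha|J|$ per unit of time, and removing it costs $\gamma|J|$ times the deadhead distance.

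Connections are shorter than $d\Theta$, so a token passes each position in the cyclic event order at most $d$ times. A *state* at such a position records the number of passes for each station and label. There are at most $(dn+1)^{2^d|\Sigma|}$ states. The transitions are as follows:

- An arrival adds tokens whose labels partition its days.
- A departure removes tokens, from any stations, whose labels partition its days.
- Midnight shifts all labels.

Every hyperassignment gives a closed sequence of states over one day, with the same cost. Conversely, a closed sequence is an integral flow of tokens and decomposes into paths and cycles. The cycles have nonnegative cost and can be discarded. Each path gives a hyperarc whose connection length is the waiting time reduced modulo $d\Theta$. These hyperarcs form a hyperassignment of no greater cost. One shortest path computation in an acyclic graph for each initial state therefore solves the problem.

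For the lower bound, we pack equations into digits as in the usual reduction to subset sum. Take a 3-SAT formula with $\mu$ clauses and give each clause two new binary variables. Require that these two variables and the number of true literals sum to $3$. This system is solvable exactly if the formula is satisfiable, and each left-hand side lies between $0$ and $5$.

Fix an integer $\rho$ and split the equations into $\rho$ groups of size at most $\lceil\mu/\rho\rceil$. Combine each group with the multipliers $1,6,6^2,\dots$. No carries occur, so we get an equivalent system of $\rho$ equations

$$\sum_{i=0}^{p-1}w(i,z_i)=b,$$

with nonnegative weights and right-hand sides below $B=6^{\lceil\mu/\rho\rceil}$. Replace each equation by

$$\sum_i w(i,z_i)\le b,\qquad \sum_i\bigl(B-w(i,z_i)\bigr)\le pB-b.$$

After normalization, this is a selection instance with $k=2\rho+2$.

The line placement of Lemma 4.2 remains a placement when all durations are zero. Each $e\in E$ is reached by the same vertices as before. The element $e_0$ is now reached by all vertices of height zero, and $s$ alone has minimum value.

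With $L=S+1$, the minimum excess decides satisfiability. The timetable has at most $12\rho+18$ stations and size $(\mu\rho B)^{O(1)}$, with an exponent independent of $\rho$. For any $\eta>0$, a sufficiently large constant $\rho$ would turn the supposed algorithm into an $O(2^{\eta\mu})$ algorithm for 3-SAT. This contradicts ETH. □

Theorem 5.2 covers a single station with zero deadhead duration. For metric distances and durations, the cases of two to five stations remain open.
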